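# Unavoidable Overgeneralization in the Inference of Context-free Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

Arimura, Ishizaka and Shinohara showed that a class of two-clause context-free term transformations (CFTs) is identifiable from positive data consistently, conservatively and with polynomial update time. We show that their theorem cannot be extended to every fixed number of clauses, however much time is allowed. The alphabet has one constant and two unary functors. For every arity $m\ge2$ there is a $k$ with the following property. Every computable machine that identifies the $k$-clause CFTs with a flat base case, conjecturing CFTs of any size, makes $\Omega(n^{m-1})$ inequivalent overgeneral conjectures on suitable presentations of infinitely many targets, where $n$ is the size of the target. In particular, no such machine is conservative. We also show that $O(n^{m(k-1)})$ overgeneral conjectures suffice.

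## 1 Introduction

A machine that infers a Prolog program from true facts may at some time conjecture a program whose model properly contains the unknown one. We call such a conjecture *overgeneral*. No later fact refutes it, so a successful conservative machine, which changes only refuted conjectures, never makes one. We ask how many overgeneral conjectures are needed for the class $\mathrm{CFTFB}^k_m$ of context-free transformations of arity $m$ with one flat base case and at most $k$ clauses. Our result is the following.

**Theorem.** Let the alphabet consist of one constant and two unary functors, and let $m\ge2$. There are $k$ and $\epsilon>0$ such that every computable machine that identifies $\mathrm{CFTFB}^k_m$ from positive data, with arbitrary CFTs as conjectures, has the following property. For infinitely many $P\in\mathrm{CFTFB}^k_m$, on some presentation of the model of $P$, it makes at least $\epsilon|P|^{m-1}$ overgeneral conjectures with pairwise different models.

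Context-free transformations go back to Shapiro [Sha81]. Arimura, Ishizaka and Shinohara [AIS92] gave a consistent and conservative algorithm with polynomial update time under five restrictions: fixed arity, more than two functors, a flat base case, a unique minimal cover of the model by two tree patterns, and at most two clauses. Our hard programs obey the first four. Thus replacing "two clauses" by a larger constant makes conservative inference by CFTs impossible. The class is still identifiable, by a theorem of Shinohara [Shi90].

The case $m=2$ needs only two unary functors and the base case $p(0,Y)$. Conservative inference becomes possible if we remove one argument, one unary functor, or the variable of the base case. It also becomes possible if conjectures may use auxiliary predicates and conjunctions (Proposition 2).

The closest earlier negative result is Angluin's indexed family that is identifiable but not conservatively [Ang80]. Our last step follows her idea of waiting for a conjecture and then making it overgeneral. Her languages are defined freely by the diagonalization, whereas ours must be models of programs with a fixed number of clauses. Lange and Zeugmann [LZ93] showed that a larger hypothesis space can help a conservative machine, which is why we do not bound the number of clauses in conjectures. For another class of two-clause programs, Ishizaka, Arimura and Shinohara [IAS92] gave two efficient algorithms, a conservative one that needs a hint and a nonconservative one that does not. Cohen's hardness results for recursive programs [Coh95] concern PAC-learning and rest on unproved assumptions.

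We borrow two devices from the theory of transducers. One is the detection of incorrect computations by an automaton with unary output, as in Ibarra [Iba78]. The other is the coding of a state as a position within a periodic word, familiar from undecidability proofs for finite substitutions [HH99, KL02]. Undecidability of equivalence is not enough here, since a machine that cannot choose between two programs may output a third. The main step is therefore a statement about *all* CFTs that agree with the target on facts with a short first argument.

The idea can be seen in the following clauses, where unary functors are written as letters and $0\le j\le N$:

$$p(a^NX,\,s^jY)\text{ :- }p(X,Y),\qquad p(gX,\,Y)\text{ :- }p(X,Y),\qquad p(gX,\,sY)\text{ :- }p(X,Y).$$

Every choice of $j$ derives $p(a^Ng^N0,\,s^N0)$ from $p(0,0)$. We arrange that every successful conjecture has to make such a choice. Further clauses hide all differences between the choices, except on facts that record a halting computation on input $(N,j)$. Whenever the inference machine chooses $j$, we let that computation halt.

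## 2 Preliminaries

### 2.1 Context-free transformations

Let $\Sigma=\{0,s,t\}$, where $0$ is a constant and $s,t$ are unary. Let $p$ be a predicate symbol of arity $m$. A *CFT* is a finite set of unit clauses for $p$ and recursive clauses

$$p(t_1,\dots,t_m)\text{ :- }p(X_1,\dots,X_m),$$

where the $X_i$ are distinct variables, and $X_i$ occurs once in $t_i$ and nowhere else in the head. A unit clause is *flat* if each argument is $0$ or a variable. The class $\mathrm{CFTFB}^k_m$ consists of the CFTs with exactly one unit clause, which is flat, and at most $k$ clauses in all. We write $M(P)$ for the least Herbrand model of $P$, and $|P|$ for its number of symbols.

We regard a ground term as a word over $\{s,t\}$, and a ground atom as a *tuple* of $m$ words. Tuples form a cancellative monoid under componentwise concatenation, with identity $\mathbf 1$. A recursive clause is also a tuple $x$: it derives $xz$ from $z$. Let $X_P$ be the set of recursive clauses of $P$ other than $\mathbf 1$. Then $M(P)$ consists of the products $xz$ with $x\in X_P^*$ and $z$ a ground instance of a unit clause. For fixed $m$, membership is decidable in polynomial time by dynamic programming over tuples of suffixes.

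### 2.2 Inference from positive data

A *presentation* of a set $L$ is an infinite sequence whose set of entries is $L$. An *inference machine* is an algorithm that outputs a program after each entry. It *identifies* a class of programs if, for each $P$ in the class and each presentation of $M(P)$, its outputs converge to a program with model $M(P)$. It is *consistent* if the model of each conjecture contains the sample read so far. It is *conservative* if it keeps each conjecture for as long as that holds.

A class of sets has *finite elasticity* if there are no infinite sequences of elements $z_0,z_1,\dots$ and members $L_1,L_2,\dots$ with $\{z_0,\dots,z_{i-1}\}\subseteq L_i$ and $z_i\notin L_i$ for all $i\ge1$. CFTs are linear Prolog programs, so the following is a special case of Shinohara's theorem (see also [AIS92, Theorem 4]).

**Theorem 1 ([Shi90]).** For fixed $k$ and $m$, the models of programs in $\mathrm{CFTFB}^k_m$ have finite elasticity.

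## 3 Avoiding Overgeneral Conjectures

In this section $k$ and $m$ are fixed, and programs are taken up to renaming of variables. A *candidate* for a nonempty sample $S$ is a program of the class whose model contains $S$ and whose recursive clauses consist of factors of words in $S$. The candidates can be listed in polynomial time. Every program of the class whose model contains $S$ becomes a candidate when its unused clauses are deleted. Hence the intersection $cl(S)$ of the models of the candidates is the intersection of all models in the class that contain $S$.

**Proposition 2.**

(a) $\mathrm{CFTFB}^k_m$ is consistently and conservatively identifiable, with conjectures in the class, if $m=1$, or $t$ is removed from $\Sigma$, or the unit clause is required to be $p(0,\dots,0)$.

(b) Without these restrictions, it is consistently and conservatively identifiable with polynomial update time if conjectures may define $p$ by auxiliary predicates and conjunctions.

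**Proof.** The argument is standard. We change the conjecture only when it is refuted.

For (a), inclusion of models is decidable. In the first case they are regular, and in the second they are semilinear [GS66]. In the third, $M(P)\subseteq M(Q)$ iff $X_P\subseteq M(Q)$. So we can output a candidate with a minimal model.

For (b), output all candidates, with their predicates renamed $p_1,\dots,p_l$, and the clause $p(\bar X)\text{ :- }p_1(\bar X),\dots,p_l(\bar X)$. This defines $cl(S)$.

In both cases, infinitely many changes would contradict Theorem 1. The last conjecture contains the target. It equals the target by minimality in (a), and by the definition of $cl(S)$ in (b). □

**Proposition 3.** Some consistent machine with CFTs as conjectures identifies $\mathrm{CFTFB}^k_m$ and makes $O(|P|^{m(k-1)})$ different overgeneral conjectures on every presentation of every target $M(P)$.

**Proof.** Order the programs of the class by size, breaking ties in a fixed computable way. At stage $n$, with sample $S$, call a tuple *short* if its total length is at most $n$ plus the total length of $S$. A program of the class *fits* if its model agrees with $cl(S)$ on short tuples. The first fitting program, if there is one, is a candidate and can therefore be computed. Output it. If no program fits, output $S$ as a set of unit clauses, which is never overgeneral.

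Let $L=M(P)$. By the proof of Proposition 2(b), $cl(S)=L$ from some stage on. The machine therefore converges to the first program for $L$.

Let $Q$ be an overgeneral output. Since $cl(S)\subseteq L\subseteq M(Q)$, these three sets agree on short tuples. So $P$ fits, and $|Q|\le|P|$.

We rebuild $Q$ one clause at a time, starting from its unit clause, for which there are $O(1)$ choices. Suppose we have reached $Q'\subsetneq Q$. Let $z$ be the first element of $L\setminus M(Q')$ in a fixed order by total length. It depends only on $L$ and $Q'$, and it is short because $Q'$ does not fit. Write $z=xz'$ with $x\in X_Q$ and $z'\in M(Q)$. Then $z'\in L$, and so $z'\in M(Q')$ by the choice of $z$. Hence $x\notin Q'$, and we add $x$. As $x$ is a left factor of $z$ whose words have length at most $|P|$, there are at most $(|P|+1)^m$ choices for it. There are at most $k-1$ steps. □

## 4 Least Herbrand Models of the Targets

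From now on $m\ge2$ and $h=m-1$. A *weight* is a vector in $\mathbb N^h$. An integer used as a weight denotes the constant vector, and weights are compared coordinatewise.

### 4.1 An automaton for incorrect computations

A *register machine* is a deterministic program with instructions of three kinds: increment a register and jump; test a register for zero, decrement it if it is nonzero, and jump according to the test; halt. From an index of a recursively enumerable subset of $\mathbb N^m$ one can compute a register machine that halts exactly on that set [Min67]. The input is placed in the first $m$ registers.

Fix a register machine $T$ with halting set $W$. Everything constructed below is computable from $T$. Inputs are written $(N,j)$, with $j\in\mathbb N^h$.

Let $\Delta$ consist of letters $a,\square,g,b_1,\dots,b_h$ and one further letter for each instruction and each register. A configuration is written as its instruction letter followed by one unary block for each register, in the letter of that register. For $(N,j)\in W$, let $v_{N,j}$ be the concatenation of the configurations of the computation on $(N,j)$. Put $b^j=b_1^{j_1}\cdots b_h^{j_h}$. For $N\ge1$ define

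$$V_N=\{a^N\square^ng^N: n\ge1\},\qquad V_{N,j}=\{a^N\square^nb^jv_{N,j}: n\ge1\},$$

where $V_{N,j}$ is empty if $(N,j)\notin W$. Let $V$ be the union of all these sets.

Let $f(b_i)$ be $1$ plus the $i$-th unit vector, and let $f(\alpha)=1$ for every other $\alpha\in\Delta$. Extend $f$ additively to words.

We use nondeterministic finite automata with one initial state, in which each transition reads one letter and has a weight in $\{0,1,2,3\}^h$. Such an automaton *accepts* $(w,c)$ if it has an accepting path that reads $w$ and has total weight $c$.

**Lemma 4.** There is an automaton $A$ that, for nonempty $w$ and $c\le3|w|$, rejects $(w,c)$ exactly when $w\in V$ and $c=f(w)$.

**Proof.** Let $V'$ be the regular set of words that have one of the two shapes above, with block lengths unconstrained, and that satisfy the following conditions in the second case:

- The first configuration has the initial instruction, and its non-input registers are empty.
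- Each instruction is the correct successor of the previous one, given which registers were empty.
- A register that has just been incremented is nonempty.
- The last instruction, and no other, is a halt.

A word of $V'$ lies in $V$ iff it satisfies certain equations $n'=n+\delta$ between the lengths of two blocks, with $\delta\in\{-1,0,1\}$. These compare the $a$-block with the $g$-block, the $a$-block or a $b_i$-block with a block of the first configuration, or corresponding blocks of consecutive configurations. A finite automaton can guess one such pair of blocks and determine its $\delta$.

The automaton $A$ is the union of three branches.

The first branch accepts the pairs with $c\ne f(w)$. It guesses a coordinate and a direction. In that coordinate it uses weights that never deviate from $f$ in the opposite direction and deviate at least once in the guessed one. The other coordinates are arbitrary.

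The second branch accepts $(w,f(w))$ for $w\notin V'$.

The third branch checks that $w\in V'$ and guesses an equation. It ignores one letter of the later block if $\delta=1$, and one letter of the earlier block if $\delta=-1$. It then guesses which of the two remaining blocks is shorter. It uses the weights $f$, except that in the first coordinate it adds $1$ on every letter of that block and subtracts $1$ on every letter of some proper prefix of the other block. These corrections can sum to zero iff the equation fails. □

### 4.2 The programs

Extend $A$ by three new states:

- The *plain state* is not accepting. It has loops on $a$ with every weight in $\{1,2\}^h$, on $g$ with every weight in $\{0,1\}^h$, and on every other letter with weight $1$.
- The state $q_-$ is not accepting. For every letter and every weight in $\{0,1,2,3\}^h$, it has a loop and a transition into it from the initial state.
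- The state $q_+$ is accepting and has the same loops as $q_-$.

There are no other new transitions. Number all states $0,\dots,K$, so that $0$ is initial and $1$ is plain.

Let $\Gamma=\Delta\cup\{d,\dashv,\star\}$. We regard the letters of $\Gamma$ as abbreviations for distinct words over $\{s,t\}$, all beginning with $s$ and all of the same length $\kappa\ge2$. For a tuple $z$, let $\|z\|$ be the length of its first word divided by $\kappa$.

A *segment* $(y,c)$ is a tuple $(y,s^{c_1},\dots,s^{c_h})$ with $y\in(\Gamma\setminus\{\star\})^*$. Its *residue* is $c_1\bmod5$. A *gap* of a segment is the possibly empty run of $d$'s between two consecutive letters from $\Delta\cup\{\dashv\}$. A gap is *regular* if its length is $K$. Segments will be separated by the tuple $\diamond=(\star,t,\dots,t)$.

The finite set $I$ of *pieces* consists of the following segments.

1. $(d^{K-q}\alpha d^{q'},5c)$, for every transition from $q$ to $q'$ with letter $\alpha$ and weight $c$. Those with $q=q'=1$ are *plain*. We write $\eta=(d^{K-1}\square d,5)$ for the plain piece that reads $\square$.
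2. The *rough* pieces $(d^{l_0}\alpha_1d^{l_1}\cdots\alpha_nd^{l_n},5c)$, where $n\in\{2,3\}$, $\alpha_i\in\Delta$, $l_0,l_n\le K$, $c\le3n$, and all gaps are irregular and of length at most $2K$.

The finite set $C$ of *closings* consists of the following segments, where $e$ ranges over $\{0,1\}$.

1. $\pi_e=(\varepsilon,e)$. These commute with all segments, and $\pi_0=\mathbf 1$.
2. $(d^{K-q}{\dashv},e)$, for every accepting state $q$.
3. The *rough* closings $(d^{l_0}\alpha_1d^{l_1}\cdots\alpha_nd^{l_n}{\dashv},5c+e)$, where $n\in\{1,2\}$, $\alpha_i\in\Delta$, $l_0\le K$, $c\le3n$, and all gaps are irregular and of length at most $2K$.
4. The *plain* closing $\gamma_0=(d^{K-1}{\dashv},0)$.

Thus the closings other than $\gamma_0$ come in pairs $\gamma\pi_0,\gamma\pi_1$. Every piece or closing $z$ has $\|z\|\le6K+3$, and every piece has $\|z\|\ge1$.

Put $o_i=(d,i)$ for $i=0,1,2$, and let

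$$O=\{\mathbf 1,o_0,o_2\},\qquad \bar O=O\cup\{o_1\}.$$

Fix $N\ge1$. For $j\in\{0,\dots,N\}^h$ let

$$\omega_j=\big((d^Ka)^Nd^K\square d,\ 5(N+j+1)+1\big),\qquad O_j=O\cup\{\omega_j\}.$$

The segments $\omega_j$ are exactly the products of $o_1$ with $N+1$ plain pieces that read $a^N\square$.

**Definition 1.** The program $P_{N,j}$ consists of the unit clause $p(0,Y_1,\dots,Y_h)$ and the recursive clauses in $I\cup C{\diamond}O_j$.

It has at most $k=1+\sharp I+4\,\sharp C$ clauses and size $\Theta(N)$. The constants depend only on $T$ and $m$. Let $U$ be the set of ground instances of the unit clause, that is, the tuples with empty first word.

These programs satisfy the uniqueness condition of [AIS92]. Since $\sharp\Sigma>2$, a tree pattern language contained in a union of two such languages is contained in one of them [AIS92, Proposition 2]. So a pair of patterns that covers $M(P_{N,j})$ includes $p(0,Y_1,\dots,Y_h)$ or the most general atom. In both cases it covers $U$ and all instances of the least generalization of $M(P_{N,j})\setminus U$. Hence there is exactly one minimal cover.

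### 4.3 The models

For $w=\alpha_1\cdots\alpha_n$ with $n\ge1$, put

$$\langle w,c\rangle=(d^K\alpha_1d^K\alpha_2\cdots d^K\alpha_nd^K{\dashv},\ 5c+1),\qquad\langle w\rangle=\langle w,f(w)\rangle.$$

We apply the second notation to sets of words elementwise.

**Lemma 5.** Let $w\in V$ and $\langle w\rangle=o\,u_1\cdots u_n\gamma$, with $o\in\bar O$, $u_i\in I$ and $\gamma\in C$. Then $o=o_1$, all $u_i$ are plain, and $\gamma=\gamma_0$. In particular $\langle w\rangle\notin OI^*C$.

**Proof.** All gaps are regular, so no factor is rough. The closing contains $\dashv$, so its first word is $d^{K-q}{\dashv}$, with $q$ accepting or plain. Since $d^{q'}d^{K-q''}=d^K$ forces $q'=q''$, the pieces describe a path that reads $w$ and ends in $q$. The path starts in $0$ if $o=\mathbf 1$, and in $1$ otherwise.

Suppose it starts in $0$. It cannot reach $1$ or $q_+$, and it cannot leave $q_-$. So it is an accepting path of $A$. Its weight $c$ satisfies $5c+e=5f(w)+1$ with $e\in\{0,1\}$. Thus $c=f(w)$, contrary to Lemma 4.

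Hence the path starts in $1$ and stays there. Then $\gamma=\gamma_0$, and the residue forces $o=o_1$. □

**Lemma 6.** $O_jI^*U=OI^*U$, and

$$O_jI^*C=OI^*C\ \cup\ \langle V_N\rangle\ \cup\ \langle V_{N,j}\rangle.$$

**Proof.** The first equation holds because $\omega_j\in o_0I^*\pi_1$ and $\pi_1U\subseteq U$.

For $w\in V_N\cup V_{N,j}$, we obtain $\langle w\rangle$ from $\omega_j$ by appending plain pieces for the remaining letters and then $\gamma_0$. If $w\in V_N$, give the $g$-block total weight $N-j$. If $w\in V_{N,j}$, the total weight is $|w|+j=f(w)$. This proves $\supseteq$ in the second equation.

Conversely, let $\sigma=\omega_ju\gamma$ with $u\in I^*$ and $\gamma\in C$. If $\gamma\ne\gamma_0$, replace $\gamma$ by the other member of its pair, using $o_1\pi_0=o_0\pi_1$ or $o_1\pi_1=o_2\pi_0$. This shows $\sigma\in OI^*C$. So let $\gamma=\gamma_0$. Then

$$\sigma=(d^K\alpha_1d^{l_1}\cdots\alpha_nd^{l_n}{\dashv},\ 5c+1),$$

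where $l_1=K$, all $l_i\le2K$, and $c\le3n$. Put $w=\alpha_1\cdots\alpha_n$.

*Case 1: all gaps are regular.* Then $\sigma=\langle w,c\rangle$. If $A$ accepts $(w,c)$, an accepting path shows $\sigma\in I^*C$. Otherwise $w\in V$ and $c=f(w)$. As $w$ begins with $a^N\square$, it lies in $V_N$ or in some $V_{N,j'}$. In the latter case $u$ is a product of plain pieces by Lemma 5, so $c=|w|+j$. Since $f(w)=|w|+j'$, we get $j'=j$.

*Case 2: some gap is irregular.* We show $\sigma\in I^*C$. Split the sequence $\alpha_1,\dots,\alpha_n,\dashv$ at all regular gaps. Split every resulting group of more than three letters into parts of two or three letters. Now cut the first word of $\sigma$ between the parts, as follows.

- Cut an irregular gap into two runs of length at most $K$.
- Cut a regular gap as $d^q\cdot d^{K-q}$, where $q=q_-$ if it precedes the first irregular gap, and $q=q_+$ otherwise.

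A part with two or three letters gives the first word of a rough piece or rough closing. The letter $\alpha_1$ stands alone and gives a transition from $0$ to $q_-$. Any other single letter of $\Delta$ lies between two gaps cut with the same $q$, and gives a loop. A single $\dashv$ gives the closing for $q_+$. All these factors allow every weight from $0$ to $3$ per letter of $\Delta$ in each coordinate. So we can distribute $c$ among them and take $e=1$ in the closing. □

Call $j\in\{0,\dots,N\}^h$ *safe* if $(N,j)\notin W$. Define

$$L_N=\bigcap_{j\in\{0,\dots,N\}^h}M(P_{N,j}),\qquad R=OI^*C\cup\langle V_N\rangle .$$

**Proposition 7.** If $j$ is safe, then $M(P_{N,j})=L_N$. In that case $L_N$ consists of the tuples

$$\sigma_1\diamond\cdots\diamond\sigma_n\diamond\sigma_{n+1}\qquad(n\ge0)\tag{1}$$

such that $\sigma_1,\dots,\sigma_n\in R$ and $\sigma_{n+1}\in OI^*U$, and moreover $\sigma_1\in I^*C$ if $n\ge1$ and $\sigma_1\in I^*U$ if $n=0$.

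**Proof.** For every $j$,

$$M(P_{N,j})=I^*U\ \cup\ I^*C\diamond(O_jI^*C\,\diamond)^*\,O_jI^*U.$$

By Lemma 6, this contains the set described, with equality when $V_{N,j}$ is empty. □

A tuple has at most one factorization (1) in which $\sigma_1,\dots,\sigma_n$ are segments and $\sigma_{n+1}$ contains no $\star$. Indeed, the cuts must be at the letters $\star$ of the first word and at the first $n$ letters $t$ of each other word. Note also that $R\subseteq\bar OI^*C$.

## 5 Testing a Conjecture

Let $H$ be any CFT. Let $r$ be the least positive integer that bounds the lengths of all words over $\{s,t\}$ in its clauses, and put $D=(2N+2r+4)(6K+3)$.

**Definition 2.** $H$ is *plausible* if

1. every clause in $X_H$ has a nonempty first word, and
2. $M(H)$ and $L_N$ contain the same tuples $z$ with $\|z\|\le D$.

$H$ *uses* $j\in\{0,\dots,N\}^h$ if $\diamond\,\omega_j\eta^r\in X_HI^*$.

**Lemma 8.** Both properties are decidable, uniformly in $T$, $N$, $H$ and $j$.

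**Proof.** Whether $H$ uses $j$ is a finite search, and condition 1 is syntactic. Assume condition 1. A tuple with first word $y$ can then be derived only with at most $|y|$ clauses from $X_H$. So the set of such tuples in $M(H)$ is defined by a computable first-order formula over the ground terms with equality. The same holds for each $P_{N,j}$, and hence for $L_N$. The first-order theory of the ground terms over a finite alphabet is decidable [Mah88], and condition 2 involves finitely many $y$. □

For the rest of this section, assume that some $j$ is safe, so that Proposition 7 describes $L=L_N$.

**Lemma 9.** If $M(H)=L$, then $H$ is plausible.

**Proof.** Only condition 1 needs proof. Take $n>r$ and $z=\eta^n\diamond\in L$. Consider a segment of $I^*C$ with the same first word as $\eta^n$. It has no rough factor and no $\dashv$, and its pieces describe a path from the plain state. So it is $\eta^n\pi_0$ or $\eta^n\pi_1$. Hence, in a tuple of $L$ with the same first word as $z$, every other word begins with $s^{5n}t$ or $s^{5n+1}t$.

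Suppose $x\in X_H$ has an empty first word. It has a nonempty word $y$ in another position, where $x^2z\in M(H)$ has the word $yys^{5n}t$. This word has fewer than $r$ leading letters $s$ if $y$ contains $t$, and at least $5n+2$ otherwise. So $x^2z\notin L$, a contradiction. □

We now show that a plausible conjecture contains all of $L$. Call a segment $\xi$ *admissible* if both $\xi\pi_0$ and $\xi\pi_1$ lie in $R$.

**Lemma 10.** An admissible segment without $\dashv$ lies in $\bar OI^*$. In particular, its residue is $0$, $1$ or $2$.

**Proof.** For each $e\in\{0,1\}$ there is a factorization $\xi\pi_e=o\,u\,\pi_{e'}$ with $o\in\bar O$ and $u\in I^*$. The right side has residue at most $3$. As this holds for both values of $e$, the residue $i$ of $\xi$ is $0$, $1$ or $2$.

If $i=0$, take $e=0$. Then $e'=0$ and $\xi=ou$. If $i\ge1$, take $e=1$. Then $o\pi_{e'}$ has residue $i+1\ge2$, so $o\ne\mathbf 1$ and $o\pi_{e'}=(d,i+1)=o_i\pi_1$. Cancelling $\pi_1$ gives $\xi=o_iu$. □

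**Lemma 11.** Let $H$ be plausible. Let $z=\sigma_1\diamond\cdots\diamond\sigma_n\diamond\in L$, where the $\sigma_i$ are segments and $r<\|z\|\le D$. Then $X_H$ contains a clause

$$x=\sigma_1\diamond\cdots\diamond\sigma_{i-1}\diamond\xi\qquad(1\le i\le n),$$

where $\xi$ is admissible, $\|\xi\|\le r$, and $\sigma_i\in\xi I^*C$. For $i=1$ this means $x=\xi$.

**Proof.** No unit clause of $H$ has a variable in its first argument. Otherwise, substituting $0$ or $s(0)$ would give a tuple whose first word has length at most $r+1$ and not divisible by $\kappa$, contrary to condition 2. So $z$ is not an instance of a unit clause, and $z=xz'$ with $x\in X_H$ and $z'\in M(H)$.

By condition 2, $z'\in L$. Also $\mathbf 1\in L$, so $\mathbf 1\in M(H)$, $x\in M(H)$, and $x\in L$.

In a tuple of $L$, each of the last $h$ words has at least as many letters $t$ as the first word has letters $\star$. For $z$ these numbers are equal, so they are equal for both $x$ and $z'$. Since $\|x\|\le r<\|z\|$, the clause $x$ does not contain the last $\star$. It therefore has the stated form, with $\sigma_i=\xi\sigma'$ for segments $\xi$ and $\sigma'$. The first factor of $z'$ is $\sigma'$, so $\sigma'\in I^*C$.

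Finally, $\pi_e\diamond$ lies in $L$, and hence in $M(H)$, for both values of $e$. Thus $x\pi_e\diamond$ lies in $M(H)$, and hence in $L$. This gives $\xi\pi_e\in R$. □

The next lemma replaces a long factor by a short one, in such a way that every admissible first step for the short factor also works for the long one.

**Lemma 12.** Let either $\sigma\in R$ and $F=C$, or $\sigma\in OI^*U$ and $F=U$. There is $\hat\sigma\in R$ such that:

(a) $\min(\|\sigma\|,r)\le\|\hat\sigma\|\le D-r-1$;

(b) if $\sigma\in I^*F$, then $\hat\sigma\in I^*C$;

(c) if $\xi$ is admissible, $\|\xi\|\le r$ and $\hat\sigma\in\xi I^*C$, then $\sigma\in\xi I^*F$.

**Proof.** *Case 1: $\sigma=o\,u_1\cdots u_n\,y$ with $o\in O$, $u_i\in I$ and $y\in F$.* Choose $o=\mathbf 1$ if possible. If $F=C$ and $n<r$, take $\hat\sigma=\sigma$. Otherwise put $l=\min(n,r)$ and

$$\hat\sigma=o\,u_1\cdots u_l\,\pi_e,$$

where $e=1$ if $o=o_2$ and $e=0$ otherwise. Conditions (a) and (b) hold by the bounds on pieces and closings.

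For (c), let $\hat\sigma=\xi u\gamma$ with $u\in I^*$ and $\gamma\in C$. There is no $\dashv$, so $\gamma=\pi_{e'}$, and $\xi$ has residue at most $2$ by Lemma 10. The residue of $\hat\sigma$ is $0$ if $e=0$, and $3$ if $e=1$. Either value forces $e'=e$. Hence $\xi u=o\,u_1\cdots u_l$, and $\sigma=\xi u\,u_{l+1}\cdots u_ny$.

*Case 2: $F=C$ and $\sigma=\langle a^N\square^ng^N\rangle$.* Condition (b) is vacuous by Lemma 5. If $n\le r+1$, take $\hat\sigma=\sigma$. Otherwise take $\hat\sigma=\langle a^N\square^{r+1}g^N\rangle$. In both cases $\|\hat\sigma\|\le(2N+r+2)(K+1)$, and (a) holds.

For (c), we may assume $n>r+1$. Let $\hat\sigma=\xi u\gamma$. Since $\|\xi\|\le r$, the segment $\xi$ has no $\dashv$, and so it lies in $\bar OI^*$. By Lemma 5, all pieces of $u$ are plain and $\gamma=\gamma_0$. One of those pieces is $\eta$, because $\xi$ cannot contain all $r+1$ letters $\square$. Inserting $n-r-1$ further copies of $\eta$ at that place gives $\sigma$. □

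**Theorem 13.** If $H$ is plausible, then $L\subseteq M(H)$.

**Proof.** We use induction on $\|z\|$ for $z\in L$. Condition 2 covers $\|z\|\le D$. Let $\|z\|>D$, and factor $z$ as in (1). Let $l\le n+1$ be least with $\|\sigma_1\diamond\cdots\diamond\sigma_l\|\ge r$. Apply Lemma 12 to $\sigma_l$, with $F=U$ if $l=n+1$ and $F=C$ otherwise. Put

$$\hat z=\sigma_1\diamond\cdots\diamond\sigma_{l-1}\diamond\hat\sigma_l\,\diamond .$$

By (a) and (b), $\hat z\in L$ and $r<\|\hat z\|\le D$.

Lemma 11 gives a clause $x=\sigma_1\diamond\cdots\diamond\sigma_{i-1}\diamond\xi$ of $H$ with $i\le l$. If $i<l$, then $\sigma_i\in\xi I^*C$. If $i=l$, then $\sigma_l\in\xi I^*F$ by (c). In both cases Proposition 7 shows that $z=xz'$ with $z'\in L$. By condition 1, $\|z'\|<\|z\|$. So $z'\in M(H)$, and therefore $z\in M(H)$. □

**Lemma 14.** Let $H$ be plausible.

(a) $H$ uses some $j$.

(b) If $H$ uses $j$ and $j$ is not safe, then

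$$z_{H,j}=\diamond\,\langle a^N\square^{r+1}b^jv_{N,j}\rangle\,\diamond\ \in\ M(H)\setminus L.$$

**Proof.** (a) Let $w=a^N\square^{r+1}g^N$, and apply Lemma 11 to $\mathbf 1\diamond\langle w\rangle\diamond\in L$. The case $i=1$ would give $x=\mathbf 1$. So $x=\diamond\,\xi$, with $\langle w\rangle\in\xi I^*C$. As $\|\xi\|\le r$, Lemma 10 gives $\xi\in\bar OI^*$.

By Lemma 5, the resulting factorization of $\langle w\rangle$ consists of $o_1$, plain pieces and $\gamma_0$. The product of $o_1$ and the first $N+1+r$ pieces is $\omega_j\eta^r$ for some $j$. At most $r$ pieces belong to $\xi$. Hence $\diamond\,\omega_j\eta^r\in xI^*$.

(b) As in the proof of Lemma 6, $z_{H,j}\in\diamond\,\omega_j\eta^rI^*\gamma_0\,\diamond$. Since $H$ uses $j$, this set is contained in $X_HI^*C\diamond\subseteq X_HL$. By Theorem 13, $z_{H,j}\in M(H)$. Its middle segment is not in $\langle V_N\rangle$, and by Lemma 5 it is not in $OI^*C$. So $z_{H,j}\notin L$. □

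## 6 Forcing Overgeneral Conjectures

It remains to choose $T$. Let $\mathcal M_0,\mathcal M_1,\dots$ be an effective list of all inference machines, including partial ones. Figure 1 shows a procedure with parameters $T$ and $N\ge1$. The set $L_N$ is infinite and decidable uniformly in $T$ and $N$, so it can be listed in a fixed order. The tests in the procedure are effective by Lemma 8.

```
procedure Adversary(T, N);
begin
    let i be the exponent of 2 in N;
    start M_i on the list of the elements of L_N;
    J := empty;  Z := empty;
    repeat (N+1)^h - 1 times
    begin
        continue M_i until it outputs a CFT H such that
            H is plausible,
            M(H) contains no element of Z, and
            H uses some j that is not in J;
        add the least such j to J;
        run T on (N, j) until it halts, obtaining v_{N,j};
        add z_{H,j} to Z;
    end;
end.
```

Figure 1: The adversary

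The set of pairs $(N,j)$ such that Adversary$(T,N)$ adds $j$ to $J$ is recursively enumerable, uniformly in $T$. By the recursion theorem, there is a register machine $T$ whose halting set $W$ is exactly this set. We fix this $T$, and with it the number $k$ given after Definition 1. Neither depends on the machine under attack.

For this $T$, every run of $T$ inside the procedure halts. For each $N$, at most $(N+1)^h-1$ vectors enter $J$, so some $j$ is safe. Hence $L_N$ is the model of a program $P_{N,j}\in\mathrm{CFTFB}^k_m$, and all results of Section 5 apply.

**Lemma 15.** Suppose that the machine simulated by Adversary$(T,N)$ outputs a CFT with model $L_N$ infinitely often. Then it outputs at least $(N+1)^h-1$ overgeneral conjectures with pairwise different models.

**Proof.** The elements of $J$ are not safe. So, by Lemma 14(b), $Z$ is always disjoint from $L_N$.

We claim that every round ends. Otherwise, during some unending round, the machine outputs a CFT $H$ with $M(H)=L_N$. This $H$ is plausible by Lemma 9, and its model avoids $Z$. By Lemma 14(a) it uses some $j$. By Lemma 14(b) that $j$ is safe, and so it is not in $J$. Thus $H$ ends the round, a contradiction.

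The conjecture $H$ selected in a round satisfies $L_N\subseteq M(H)$ by Theorem 13. The inclusion is proper because $z_{H,j}\in M(H)\setminus L_N$. The models selected in later rounds omit $z_{H,j}$, so all the selected models are different. □

**Theorem 16.** Let $\Sigma=\{0,s,t\}$ and $m\ge2$. There are $k$ and $\epsilon>0$ with the following property. Let $\mathcal M$ be an inference machine that identifies $\mathrm{CFTFB}^k_m$ from positive data and whose conjectures are CFTs of any size. Then for infinitely many $P\in\mathrm{CFTFB}^k_m$, on a computable presentation of $M(P)$, the machine makes at least $\epsilon|P|^{m-1}$ overgeneral conjectures with pairwise different models. In particular, $\mathcal M$ is not conservative.

**Proof.** Let $\mathcal M=\mathcal M_i$, and let $N$ be any odd multiple of $2^i$. Take $P=P_{N,j}$ with $j$ safe. On the presentation used by the adversary, $\mathcal M$ converges to a CFT with model $L_N$. Lemma 15 gives at least $(N+1)^h-1\ge N^{m-1}$ conjectures of the required kind. Moreover $|P|=\Theta(N)$, with constants independent of $i$. A conservative machine would keep the first of these conjectures forever. □

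## 7 Conclusion

The conservative inference of [AIS92] does not extend to every fixed number of clauses, even with unlimited time and with CFTs of unlimited size as conjectures. Over one constant and two unary functors, for $m\ge2$ and all sufficiently large $k$, every machine needs $\Omega(n^{m-1})$ overgeneral conjectures for infinitely many target sizes $n$, and one machine needs only $O(n^{m(k-1)})$. The lower bound does not assume consistency. By Lemma 15, it also holds for machines that are merely required to be correct infinitely often.

Our $k$ is large, since it depends on the machine $T$, and we have not tried to reduce it. The least number of clauses at which conservative inference fails remains open. In particular, our results say nothing about three clauses. The exact exponent between $m-1$ and $m(k-1)$ is also open.
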